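# Low Sociability Can Replace Exploration in a Multi-agent Multi-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ agents who face the same $N$ options for $T$ rounds. Agent $k$ sees each reward of a neighbor independently with probability $p_k$, its sociability. The agents are greedy: after trying every option once, each chooses the best sample mean. We prove that the observations they miss can supply all the exploration they need.

On any graph, suppose that all sociabilities are at least inverse polylogarithmic, and that each agent has a large enough polylogarithmic number of neighbors with sociability at most $c/\log^2(NKT)$. For sub-Gaussian rewards with a nondegenerate best option, every agent then has regret $\tilde O(\sqrt{NT})$ after its initial trials.

For the all-to-all graph, Gaussian rewards, fixed $N$ and $(\log T)^{\omega(1)}\le K\le T^{o(1)}$, we find a sharp threshold. Let the sociabilities be of order $\log K/\log T$, and define $\xi$ by $\sum_kT^{-\xi p_k}=1$. For fixed $\xi<1$, the group regret can be $T^{1-\xi+o(1)}$. For fixed $\xi>1$, it is at most $\xi+o(1)$ times the Lai–Robbins bound of one centralized learner, plus the cost of two trials of each option per agent.

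## I. Introduction

A forager that always returns to the patch that has paid best so far runs a familiar risk. After one unlucky visit it may abandon the richest patch, and it then never collects the evidence that would correct its mistake. The multi-armed bandit (MAB) problem makes this precise. Lai and Robbins [1] identified the logarithmic regret that any uniformly good rule must incur. Upper Confidence Bound (UCB) rules reach logarithmic regret by adding an exploration bonus to each sample mean [2]. The greedy rule has no bonus, and its regret is linear, even in a population that shares all its observations [3].

Madhushani and Leonard [4] introduced a multi-agent MAB problem in which each agent observes its neighbors with a probability called its sociability. They argued that an agent benefits from unsociable neighbors, although the leading term of their UCB regret bound does not depend on the sociabilities. The papers [5], [6] give graph-dependent bounds for UCB agents with reliable and unreliable links. Designed communication protocols achieve asymptotically optimal regret [7] and near-optimal individual regret [8]. All of these methods explore deliberately.

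Less is known about groups in which nobody does. Bala and Goyal [9] showed that myopic agents can learn the best option in suitable infinite societies. Zollman [10] found in simulations that sharing less evidence can make a finite group more reliable, an effect that depends on the parameters [11]. The closest regret result is by Immorlica, Mao, Slivkins and Wu [12]. There a planner designs a multi-level structure that specifies which records each myopic user sees, and obtains near-optimal rates for a constant number of options. The paper [13] lists partially observed histories as an open question for sequential myopic agents.

Subsampling is also a known device in single-learner algorithms. Examples are randomly masked ensembles [14], subsampling duels [15], and indices that take the best of several subsample means [16], [17]. The analysis of ensemble sampling with injected noise likewise rests on keeping some members optimistic [18]. We borrow this intuition. In our setting, however, nobody allocates samples, injects noise or compares the estimates of different agents.

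We remove the bonus from the sampling rule of [4] and obtain two results, both for independent rewards and observations.

First, on any graph in which every agent has enough neighbors of low sociability, and no sociability is too small, each greedy agent matches the optimal single-agent regret up to logarithmic factors (Theorem 1). The rewards must be sub-Gaussian, and the best option must have nondegenerate variance. Polylogarithmically many agents suffice, however small the gaps between options are.

Second, for Gaussian rewards on the all-to-all graph, with fixed $N$ and $K$ between polylogarithmic and polynomial in $T$, we locate the sociability at which learning breaks down (Theorems 2 and 3). Just below it, and for small gaps, greedy agents attain the centralized Lai–Robbins bound with its exact constant (Corollary 1). In both results, the sociability required depends on the horizon.

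Section II states the problem. Section III-A treats general graphs, and Section III-B defines the measure $\xi$ and establishes the threshold. Section IV gives examples and limitations, and Section V concludes. The theorems are proved in the Appendix.

## II. Multi-agent Multi-armed Bandit Problem

There are $K\ge2$ agents at the vertices of an undirected graph, $N\ge2$ options, and $T>N$ rounds. Option $i$ has mean reward $\mu_i$. For the analysis we label an optimal option $1$ and put $\Delta_i=\mu_1-\mu_i$.

In each round every agent makes one *pull*: it chooses an option and receives a fresh draw from that option's distribution. Draws are independent, even when two agents choose the same option in the same round. The puller sees its own reward. Each neighbor $k$ sees the option and the reward with probability $p_k$, independently across pulls and neighbors and independently of the rewards. Nothing is forwarded. This is the setting of [4] with these independence assumptions imposed.

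After round $t$, let $n_i^k(t)$ be the number of pulls of option $i$ by agent $k$. Let $N_i^k(t)$ be the number of rewards of option $i$ that it has seen, and $\hat\mu_i^k(t)$ their average. The individual and group regrets are
$$R^k(T)=\sum_i\Delta_in_i^k(T),\qquad R(T)=\sum_kR^k(T).$$

**Definition 1.** Under the *greedy sampling rule*, agent $k$ chooses option $t$ in round $t\le N$. In round $t>N$ it chooses an option that maximizes $\hat\mu_i^k(t-1)$, with ties broken by any rule based on the past.

All agents follow this rule, which has no parameters.

We order the pulls by round and then by agent. At each pull we reveal first who sees it and then its reward. The rewards of option $i$ seen by agent $k$ therefore form an initial segment of an i.i.d. sequence, which we call a *stream*. The same holds for any subsequence of rewards of one option, or of one agent's observation indicators, that is selected on the basis of the past.

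For a sub-Gaussian stream with mean $\mu$ and variance proxy $\sigma^2$, Ville's inequality bounds the running means $\bar X_u$:
$$\mathbb P\left(\bar X_u-\mu\ge x\text{ for some }u\ge u_0\right)\le e^{-u_0x^2/(2\sigma^2)},\qquad x>0. \tag{1}$$
The lower tail obeys the same bound.

## III. Performance Analysis

### A. Regret Analysis

In this subsection all rewards are sub-Gaussian with variance proxy $\sigma^2$, and option 1 has variance at least $\kappa\sigma^2$ for some $\kappa\in(0,1]$. Fix $\delta\in(0,1)$ and put
$$L=\log(NKT/\delta),\qquad q=\min_kp_k>0 .$$
Constants depend only on $\kappa$. We choose $C_1$ first, then $c_0$ and $C_2$, and then $C_0$. The constant $C$ may change from line to line. Except in the statement of Theorem 1, we rescale so that $\sigma=1$.

**Definition 2.** Agent $k$ is a *scout* if $p_k\le c_0/L^2$. The network is *scouted* if every agent has at least $C_0L^2/q$ scouts among its neighbors.

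Scouts follow the same greedy rule as everyone else. The other agents may have any sociability up to 1.

Let $\beta=C_1L$, with $C_1\ge24$ large. In a scouted network, the following statements hold simultaneously on an event $\mathcal E$ of probability at least $1-\delta/2$.

- **(a)** $|\hat\mu_i^k(t)-\mu_i|\le\sqrt{\beta/N_i^k(t)}$ for all $i$, $k$ and $N\le t\le T$.
- **(b)** For $\beta\le u\le KT$, the squares of the first $u$ centered terms of any agent's option-1 stream sum to at least $\kappa u/2$.
- **(c)** Every pull is seen by at least $C_0L^2/2$ scouts adjacent to the puller.
- **(d)** If $p_ky\ge\beta$, agent $k$ sees at least $p_ky/2$ of the first $y$ pulls of any given option by any given neighbor. It also sees at least $p_ky/2$ of the first $y$ pulls of option 1 by all its neighbors together.

Here (a) follows from (1), (b) from Bernstein's inequality, and (c) and (d) from the Chernoff bound. The union bound involves a number of events that is polynomial in $NKT$.

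The main difficulty is that agents tend to stop sampling an option exactly when they underestimate it. We must show that they cannot all stop at such moments. We begin with a pathwise form of the weak-type inequality for the square function [19], in the spirit of [20].

**Lemma 1.** Let $a>0$. For real numbers $x_1,x_2,\dots$, put $s_n=\sum_{m\le n}x_m$ and $v_n=\sum_{m\le n}x_m^2$. There are weights $g_m\in[0,2]$, depending only on $a$ and $x_1,\dots,x_{m-1}$, such that for all $n$,
$$2\max(s_n,0)\ \ge\ \sum_{m\le n}g_mx_m+\frac{\min(v_n,a^2)}{2a}.$$

*Proof of Lemma 1.* Let $\tau$ be the first index with $|s_\tau|>a$. Put $g_m'=s_{m-1}/a$ for $m\le\tau$ and $g_m'=\operatorname{sign}(s_\tau)$ for $m>\tau$.

If $n<\tau$, then
$$\sum_{m\le n}g'_mx_m=\frac{s_n^2-v_n}{2a}\le|s_n|-\frac{v_n}{2a}.$$
If $n\ge\tau$, put $y=s_{\tau-1}$. Since $|y|\le a<|s_\tau|$,
$$\sum_{m\le\tau}g_m'x_m\le\frac{y^2}{2a}+\frac{y(s_\tau-y)}a=\frac{2ys_\tau-y^2}{2a}\le|s_\tau|-\frac a2 .$$
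The remaining terms sum to at most $|s_n|-|s_\tau|$.

In both cases $\sum_{m\le n}g_m'x_m\le|s_n|-\min(v_n,a^2)/(2a)$. Add $s_n$ to both sides and take $g_m=1+g_m'$. ∎

**Lemma 2.** In a scouted network, fix a nonempty set $W$ of scouts and stopping rounds $\tau_k\in[N,T]$ for $k\in W$. Put $\nu_k=N_1^k(\tau_k)$. On $\mathcal E$, apart from an event of probability at most $\delta/(2KT)$, the condition
$$\sum_{k\in W}\nu_k\ge C_2L^2\max_{k\in W}\nu_k \tag{2}$$
implies that $\hat\mu_1^k(\tau_k)>\mu_1$ for some $k\in W$.

*Proof of Lemma 2.* Let $w(n)=|\{k\in W:\nu_k\ge n\}|$ and $\Lambda=\max_{n\ge1}\sqrt n\,w(n)>0$. Then
$$\sum_k\nu_k=\sum_nw(n)\le2\Lambda\sqrt{\max_k\nu_k}.$$
Under (2) this gives the first of the following bounds. The second uses $w(n)^2\le\Lambda^2/n$ and $\nu_k\le KT$.
$$\sum_k\nu_k\le\frac{4\Lambda^2}{C_2L^2},\qquad \sum_{k,l}\min(\nu_k,\nu_l)=\sum_nw(n)^2\le2L\Lambda^2. \tag{3}$$

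Index the pulls of option 1 by $s$, and let $X_s$ be their centered rewards. Call $k\in W$ *active* in rounds up to and including $\tau_k$. Whether $k$ is active is known before the round starts. Let $F_s$ be the set of active neighbors of the puller, and $O_s$ the set of active agents that see the reward. We first bound $Q=\sum_s|O_s|^2$.

By the Chernoff bound, except with probability $\delta/(4KT)$, every $s$ satisfies $|O_s|\le2\sum_{k\in F_s}p_k+CL$. Hence
$$|O_s|^2\le16\Big(\sum_{k\in F_s}p_k\Big)^2+2CL|O_s| .$$
Let $Y_k=|\{s:k\in F_s\}|$. The initial trials give $p_kY_k\ge C_0L^2\ge2\beta$, so (d) gives $\nu_k\ge p_kY_k/2\ge\beta$. Since all members of $W$ are scouts,
$$\sum_s\Big(\sum_{k\in F_s}p_k\Big)^2\le\sum_{k,l}p_kp_l\min(Y_k,Y_l)\le\frac{2c_0}{L^2}\sum_{k,l}\min(\nu_k,\nu_l).$$
Also $\sum_s|O_s|=\sum_k\nu_k$. With (3) we obtain
$$LQ\le C\,(c_0+1/C_2)\,\Lambda^2. \tag{4}$$

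Now fix an integer $n\le KT$. Apply Lemma 1 with $a=\sqrt n$ to the centered option-1 stream of each $k\in W$. Let $S_k$ and $V_k$ be the sum and the sum of squares of its first $\nu_k$ terms. Adding the inequalities gives
$$2\sum_k\max(S_k,0)\ge M_n+\frac1{2\sqrt n}\sum_k\min(V_k,n),\qquad M_n=\sum_sG_sX_s .$$
Here $0\le G_s\le2|O_s|$, and $G_s$ is known before $X_s$ is revealed. The exponential supermartingale therefore gives
$$\mathbb P(M_n\le-x,\ Q\le v)\le e^{-x^2/(8v)}.$$
Take a union bound over the integers $n\le KT$ and $v\le K^3T$. Except with probability $\delta/(4KT)$, we have $M_n\ge-\sqrt{CLQ}$ for every $n$.

Choose $n$ to attain $\Lambda$. By (b), at least $w(n)$ agents have $V_k\ge\kappa n/2$. Thus
$$2\sum_k\max(S_k,0)\ge\kappa\Lambda/4-\sqrt{CLQ}.$$
By (4), the right side is positive when $c_0$ and $1/C_2$ are small enough. ∎

Lemma 2 leaves two possibilities near any agent. Either some scout overestimates the best option for a long stretch, or some scout accumulates twice as many samples of it. Doubling can occur only logarithmically many times, which leads to our first result.

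**Theorem 1.** Let the rewards be sub-Gaussian with variance proxy $\sigma^2$, let option 1 have variance at least $\kappa\sigma^2$, and let the network be scouted. With probability at least $1-\delta$, every greedy agent $k$ satisfies
$$R^k(T)\le\sum_i\Delta_i+C\sigma L^2\sqrt{NT/q}.$$
If the optimal option is unique, then on the same event
$$R^k(T)\le\sum_{i\ge2}\Big(\Delta_i+\frac{C\sigma^2L^4}{q\,\Delta_i}\Big).$$

*Proof of Theorem 1:* See Appendix.

For $q=c_0/L^2$, each agent needs of order $L^4$ scouts among its neighbors, and its regret after the initial trials is $O(\sigma L^3\sqrt{NT})$. No regularity, expansion or diameter condition is needed. Taking $\delta=1/T$ gives corresponding bounds in expectation.

### B. Performance Measure

We now take the all-to-all graph and Gaussian rewards with variances $\sigma_i^2>0$. The number of options, the variances and a constant $B\ge1$ are fixed. We let $T\to\infty$ and allow $K$, the $p_k$ and the means to depend on $T$, subject to
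$$\frac{\log K}{\log\log T}\to\infty,\qquad \rho:=\frac{\log K}{\log T}\to0,\qquad p_k\ge\frac\rho B\ \text{ for all }k. \tag{5}$$
From here on, constants may depend on the fixed parameters. Constants and $o(1)$ terms are uniform in the means and in the admissible sociabilities.

**Definition 3.** The *performance measure* of the group is the unique $\xi>0$ such that
$$\sum_{k=1}^KT^{-\xi p_k}=1. \tag{6}$$

If $\rho/B\le p_k\le B\rho$ for all $k$, then $\xi\in[1/B,B]$.

The following heuristic motivates (6). Suppose the pooled rewards of the best option are $z$ standard errors too low. The subsample of agent $k$ is then shifted by only about $z\sqrt{p_k}$ of its own standard errors. So this agent still overestimates the option with probability about $e^{-p_kz^2/2}$. The last such agent disappears when $z^2\approx2\xi\log T$, an event of probability about $T^{-\xi}$.

For the proofs, write $\ell=\log T$. By (5), $K$ exceeds every fixed power of $\ell$, and $p_k\ge1/\ell$ for large $T$. Call an event *negligible* if its probability is $T^{-\omega(1)}$.

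We construct the process from independent standard normals $X_{i,s}$ and Bernoulli$(p_k)$ variables $b^k_{i,s}$. The $s$-th pull of option $i$ in the whole group returns $\mu_i+\sigma_iX_{i,s}$. It is seen by the puller and by every other agent $k$ with $b^k_{i,s}=1$. By the Chernoff and Bernstein bounds, the following hold outside a negligible event, uniformly in $i$, $k$ and $K\le n\le2KT$.

- **(e)** $\sum_{s\le n}b^k_{i,s}=(1+o(1))p_kn$.
- **(f)** $\max_{s\le n}|X_{i,s}|\le\ell$ and $\sum_{s\le n}X_{i,s}^2=(1+o(1))n$.
- **(g)** For every $u$, the sum of $(1-b_{i,s}^k)X_{i,s}$ over the first $u$ pulls of option $i$ made by $k$ has absolute value at most $\ell\sqrt u$.

Define
$$Z_i=\max_{n\le2KT}\frac{|\sum_{s\le n}X_{i,s}|}{\sqrt n},\qquad Z^2=\sum_iZ_i^2 .$$
By (1), the maximum over a block $[n,(1+\theta)n]$ exceeds $z$ with probability at most $2e^{-z^2/(2+2\theta)}$. For fixed $\theta>0$ we need $O(\ell)$ blocks, and the $Z_i$ are independent. Hence, for each fixed $\lambda\in(0,1)$,
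$$\mathbb E\,e^{\lambda Z^2/2}\le C_\lambda\ell^N. \tag{7}$$

We also use Kolmogorov's converse exponential inequality [21, Theorem 5.2.2]. Let $U$ be a sum of independent centered variables, with total variance $v^2$ and terms bounded in absolute value by $av$. For every $\theta>0$ there are $x_0,a_0>0$, depending only on $\theta$, such that
$$\mathbb P(U>xv)\ge e^{-(1+\theta)x^2/2}\quad\text{if }x\ge x_0\text{ and }xa\le a_0. \tag{8}$$

**Lemma 3.** Assume (5) and $p_k\le B\rho$ for all $k$, and fix $\eta\in(0,1)$. There is a constant $c\in(0,1]$ for which the following holds outside a negligible event. If $Z^2\le2B\ell$, then in every round $t\in(N,T]$ the number of agents choosing option 1 is at least
$$c\sum_ke^{-(1+\eta)p_kZ^2/2}-\ell^4 .$$

*Proof of Lemma 3.* Condition on all the $X_{i,s}$, and suppose that they satisfy (f) and $Z^2\le2B\ell$. Choose $\theta\le1/4$ with $(1+2\theta)(1+\theta)^2\le1+\eta$. Cover $[K,KT]$ by $O(\ell)$ blocks $[n,(1+\theta)n]$.

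For an option $i$ and an agent $k$, write
$$A_i^k(u):=\sum_{s\le u}b^k_{i,s}X_{i,s}=p_k\sum_{s\le u}X_{i,s}+U(u).$$
Fix a block. On it, the first term on the right has absolute value at most $p_kZ_i\sqrt{(1+\theta)n}$.

The process $U$ has independent centered increments bounded by $\ell$. Its variance at $n$ is $(1+o(1))p_kn$, and its increment over the block has variance $(\theta+o(1))p_kn$. By Kolmogorov's maximal inequality, $|U(u)-U(n)|\le\sqrt{p_kn}$ throughout the block with probability at least $1/2$. This event is independent of $U(n)$.

Put $x=Z_i\sqrt{(1+\theta)p_k}+3=O(\sqrt\ell)$. Since $\ell^2/\sqrt K\to0$, we may apply (8), raising the level to $x_0$ if necessary. It gives
$$\mathbb P\big(U(n)\ge x\sqrt{p_kn}\big)\ge c'e^{-(1+2\theta)x^2/2}\ge c''e^{-(1+\eta)p_kZ_i^2/2}.$$
When both events occur, $A_i^k(u)\ge2\sqrt{p_kn}\ge\sqrt{p_ku}$ throughout the block. The same probability bound holds for the event that $A_i^k(u)\le-\sqrt{p_ku}$ throughout the block.

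Choose one block for each option. Call agent $k$ *favorable* if the positive event occurs for option 1 and the negative event occurs for every other option. The indicators $b^k_{i,s}$ are independent across options and agents. So agents are favorable independently, each with probability at least $2ce^{-(1+\eta)p_kZ^2/2}$ for a constant $c$. By the Chernoff bound, their number is at least half its mean minus $\ell^2$, except with probability $e^{-\ell^2/4}$. Take a union bound over the $O(\ell^N)$ choices of blocks.

At the start of a round $t>N$, let $u_i\in[K,KT]$ be the total number of pulls of option $i$, and use the blocks containing these totals. The sum of the standardized rewards of option $i$ seen by $k$ equals $A_i^k(u_i)$ plus the sum in (g). The latter is smaller than $\sqrt{p_ku_i}$ in absolute value, unless $k$ itself made at least $p_ku_i/\ell^2\ge u_i/\ell^3$ of these pulls. This excludes at most $N\ell^3$ agents in all.

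Every other favorable agent has $\hat\mu_1^k>\mu_1\ge\mu_i>\hat\mu_i^k$ for all $i\ge2$, and so it chooses option 1. Finally, $\ell^2+N\ell^3\le\ell^4$ for large $T$. ∎

**Theorem 2.** Consider the all-to-all graph with Gaussian rewards and fixed $N$. Assume (5) and $p_k\le B\rho$ for all $k$. Then greedy agents satisfy, uniformly in the means,
$$\mathbb E R(T)\le\sum_{i:\Delta_i>0}\left[(\xi+o(1))\frac{2\sigma_i^2\log T}{\Delta_i}+\big(2K+T^{1-\xi+o(1)}\big)\Delta_i\right].$$

*Proof of Theorem 2:* See Appendix.

The exponent $1-\xi$ is exact. The next result needs no upper bound on the sociabilities, so it includes full observation.

**Theorem 3.** Consider the all-to-all graph with two Gaussian options of unit variance and $0<\Delta_2\le K^{-1/2}$. Assume (5), and suppose that $\xi\le\xi_0$ for a constant $\xi_0>0$. Then greedy agents satisfy
$$\mathbb ER(T)\ge\Delta_2\,T^{1-\xi_0-o(1)} .$$

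*Proof of Theorem 3:* See Appendix.

Call a policy for the group *uniformly good* if its expected group regret is $T^{o(1)}$ whenever all positive gaps lie between $T^{-o(1)}$ and 1. Such a policy may be centralized and may see every reward.

**Corollary 1.** In the setting of Theorem 2, suppose that $T^{-o(1)}\le\Delta_i\le K^{-1/2}$ for all $i\ge2$. Put
$$R^*=\sum_{i\ge2}\frac{2\sigma_i^2\log T}{\Delta_i}.$$
Every uniformly good policy has $\mathbb ER(T)\ge(1-o(1))R^*$. There is a common sociability $p=(1-o(1))\log K/\log T$, not depending on the means, for which greedy agents have $\mathbb ER(T)=(1+o(1))R^*$.

*Proof of Corollary 1.* The lower bound is the classical one. View the group as one learner making $KT$ pulls. Fix $\eta\in(0,1)$, and let $R'$ be the expected group regret when $\mu_i$ is raised to $\mu_1+\eta\Delta_i$. By [22, Lemma 16.3],
$$\frac{(1+\eta)^2\Delta_i^2}{2\sigma_i^2}\;\mathbb E\sum_kn_i^k(T)\ge\log\frac{KT\eta\Delta_i}{4(\mathbb ER(T)+R')}\ge(1-o(1))\log T .$$
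Rearrange, sum over $i$, and let $\eta\to0$.

For the upper bound take $p=\rho/\xi$, with $\xi\downarrow1$ so slowly that the term $T^{1-\xi+o(1)}$ in Theorem 2 is at most 1. The greedy rule is then uniformly good. Since $K\Delta_i\le1/\Delta_i$, Theorem 2 gives the claim. ∎

## IV. Examples

### A. All-to-all observation

Assume the setting of Theorem 2. With a common sociability $p$ we have $\xi=\rho/p$, so the threshold is
$$p^*=\frac{\log K}{\log T}.$$
Take two options of unit variance with gap $K^{-1/2}$. At $p=0.99p^*$, the expected group regret is asymptotically within 2% of $R^*=T^{o(1)}$. At $p=2p^*$, it is $T^{1/2+o(1)}$.

A small minority can decide the outcome. If every agent has sociability $10p^*$, then $\xi=0.1$ and the regret is $T^{0.9+o(1)}$. Now lower the sociability of $\lfloor\sqrt K\rfloor$ agents to $0.49p^*$. By (6), $\xi\to50/49$, and the regret falls to within 3% of $R^*$.

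The average sociability of an agent's neighbors, which enters the measure proposed for UCB agents in [4], is asymptotically the same in these two groups. It therefore does not predict the performance of greedy agents.

### B. Limits of the general bound

The exponent 2 in the definition of a scout cannot be lowered below 1. Take the all-to-all graph with $\log K\sim(\log\log T)^2$ and a common sociability of order $(\log T)^{-a}$, where $0\le a<1$. Then $\xi\to0$, and Theorem 3 with gap $K^{-1/2}$ gives expected regret $T^{1-o(1)}$.

The number of neighbors must also grow with $T$. Take any network and two Gaussian options of unit variance with means 1 and 0. Put $x=\sqrt{2\log(2K)}$. With probability at least $e^{-CK\log K}$, all initial rewards of option 1 are below $-x$. Given this, (1) shows that all estimates of option 2 stay above $-x$ with probability at least $1/2$, and option 1 is then never chosen again.

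So the expected regret is $T^{1-o(1)}$ when $K\log K=o(\log T)$. In particular, a fixed group of greedy agents has linear regret on this instance as $T\to\infty$.

## V. Conclusions

We showed that stochastic observation can take the place of an exploration bonus when sociability is matched to the horizon. On every scouted network, with sub-Gaussian rewards and a nondegenerate best option, greedy agents have near-optimal single-agent regret, provided no sociability is below an inverse polylogarithm. On the all-to-all graph, with Gaussian rewards and sociabilities of order $\rho$ in the regime (5), the root of $\sum_kT^{-\xi p_k}=1$ separates polynomial regret from regret of Lai–Robbins order.

We have not optimized the logarithmic powers in Theorem 1, and that theorem gives no speed-up from cooperation. Finding the sharp threshold and the optimal group regret on other graphs remains open.

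## Appendix

### Proof of Theorem 1

Let $W_k$ be the set of scouts within distance two of agent $k$. For each $k$ and each $t\in[N,T]$, apply Lemma 2 to $W_k$ with
$$\tau_l=\min\big(T,\ \inf\{u\ge t:\hat\mu_1^l(u)\le\mu_1\}\big).$$
With probability at least $1-\delta$, the event $\mathcal E$ and all these implications hold. The rest of the proof is deterministic.

By (a), no option with $\Delta_i>2\sqrt\beta$ is chosen after round $N$. Fix $\Delta\in(0,2\sqrt\beta]$. Put $\epsilon=\Delta/\beta$ and $m=\lceil\beta/\epsilon^2\rceil$, so that $m\ge\beta$. Define
$$h_i=\begin{cases}\lceil2m/q\rceil,&\Delta_i\le2\Delta,\\ 4\beta/\Delta_i^2,&\Delta_i>2\Delta,\end{cases}\qquad H=1+\Big\lfloor\sum_ih_i\Big\rfloor\le\frac{CL^3}q\sum_i\frac1{\max(\Delta_i,\Delta)^2}.$$

Say that agent $j$ *holds level $x$* at time $t$ if $N_i^j(t)\ge m$ for some option with $\Delta_i\le x$. By (a), its largest estimate is then at least $\mu_1-x-\epsilon$ from time $t$ on. In Steps 1 and 2, let $N\le t\le T-H$.

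**Step 1: a high estimate informs the neighbors.** Suppose that $0\le x\le\Delta$ and that $\max_i\hat\mu_i^j(u)\ge\mu_1-x$ for $t\le u<t+H$. We claim that $j$ and all its neighbors hold level $x+\epsilon$ at time $t+H$.

Consider rounds $t+1,\dots,t+H$. Whenever $j$ chooses an option with $\Delta_i>2\Delta$, it overestimates that option by at least $\Delta_i/2$. By (a), its count for that option is then at most $h_i$, so this happens at most $h_i$ times.

Since $H>\sum_ih_i$, some option $i$ is chosen more than $\lceil2m/q\rceil$ times. At the last of these choices its count is at least $m$, so (a) gives $\Delta_i\le x+\epsilon$. By (d), every neighbor of $j$ has seen at least $m$ rewards of this option. This proves the claim.

**Step 2: otherwise a count doubles.** We claim that, for every agent $k$, some $l\in W_k$ either holds level $\epsilon$ at time $t+H$ or satisfies $N_1^l(t+H)\ge2N_1^k(t)$.

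If some $l\in W_k$ has $\hat\mu_1^l(u)>\mu_1$ for all $t\le u<t+H$, apply Step 1 with $x=0$. Otherwise every $l\in W_k$ has $\tau_l<t+H$ and $\hat\mu_1^l(\tau_l)\le\mu_1$. By Lemma 2, condition (2) fails.

Each option-1 reward seen by $k$ up to time $t$ was drawn by $k$ or by a neighbor of $k$. By (c), at least $C_0L^2/2$ members of $W_k$ saw it. Therefore
$$\tfrac12C_0L^2N_1^k(t)\le\sum_{l\in W_k}\nu_l<C_2L^2\max_{l\in W_k}N_1^l(t+H).$$
The claim follows when $C_0\ge4C_2$.

**Step 3: every agent is reached.** Fix an agent $k$ and suppose that $N+8LH\le T$. Apply Step 2 to $k$ at time $N$, and then repeatedly to the agent it produces. Counts lie in $[1,KT]$. So after $r\le1+\log_2(KT)\le2.5L$ applications, an agent within distance $2r$ of $k$ holds level $\epsilon$.

Now apply Step 1 along a shortest path back to $k$. Each edge takes $H$ rounds and raises the level by $2\epsilon$. All these applications are valid, because
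$$(4r+2)\epsilon\le12L\epsilon\le\Delta/2 .$$
Thus $k$ holds level $(4r+1)\epsilon$ by time $N+3rH\le N+8LH$. From then on its largest estimate is at least $\mu_1-\Delta/2$. By (a), it subsequently chooses an option with $\Delta_i\ge\Delta$ at most $4\beta/\Delta_i^2$ times.

The number of rounds after $N$ in which $k$ chooses an option with gap at least $\Delta$ is therefore at most
$$8LH+\sum_{i:\Delta_i\ge\Delta}\frac{4\beta}{\Delta_i^2}\le\frac{CL^4}q\sum_i\frac1{\max(\Delta_i,\Delta)^2}. \tag{9}$$
If $N+8LH>T$, this bound holds trivially.

**Step 4: summing over gaps.** Let $\gamma>0$. Multiply (9) by $2\Delta$ and sum over $\Delta=\gamma,2\gamma,4\gamma,\dots$. The regret after round $N$ from options with gap at least $\gamma$ is at most
$$\frac{CL^4}q\sum_i\frac1{\max(\Delta_i,\gamma)}.$$
The other options contribute at most $\gamma T$. Taking $\gamma=L^2\sqrt{N/(qT)}$ gives the first bound. If the optimal option is unique, take $\gamma=\min_{i\ge2}\Delta_i$. The other options then contribute nothing, which gives the second bound. ∎

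### Proof of Theorem 2

Fix $\eta\in(0,1/4)$. Let $\mathcal A$ be the event that (e)–(g) and the conclusion of Lemma 3 hold and that $Z^2\le2(1-2\eta)\xi\ell$. By (7) with $\lambda=1-\eta$, for large $T$,
$$\mathbb P(\mathcal A^c)\le T^{-(1-3\eta)\xi}.$$
On $\mathcal A$, equations (5) and (6) give
$$\sum_ke^{-(1+\eta)p_kZ^2/2}\ge\sum_kT^{-(1-\eta)\xi p_k}\ge K^{\eta\xi/B},$$
which exceeds every fixed power of $\ell$. By Lemma 3, at least $fK$ agents then choose option 1 in every round after $N$, where
$$f=\tfrac c2\,e^{-B\rho Z^2}\le1.$$
By Jensen's inequality, (7) and $\ell=(\log K)/\rho$,
$$(\mathbb Ef^{-2})^{1/2}\le C\big(\mathbb Ee^{Z^2/4}\big)^{4B\rho}\le C\ell^{4BN\rho}=o(\log K). \tag{10}$$

Fix an option $i$ with $\Delta_i>0$. If agent $k$ chooses it in a round $t>N$, then
$$\hat\mu_i^k(t-1)\ge\mu_i+(1-\eta)\Delta_i\quad\text{or}\quad\hat\mu_1^k(t-1)\le\mu_1-\eta\Delta_i .$$
We count pulls of these two kinds on $\mathcal A$.

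**Overestimation of option $i$.** Put
$$a=\frac{(1-\eta)^2\Delta_i^2}{2\sigma_i^2},\qquad n_0=\frac{\xi\ell}{(1-\eta)a}.$$
The rounds that begin with fewer than $n_0$ total pulls of option $i$ contain at most $n_0+K$ pulls of it, including the initial trials.

In later rounds, (e) shows that agent $k$ has seen at least $(1-\eta)p_kn_0=\xi p_k\ell/a$ rewards of option $i$. Its pulls of the first kind occur at distinct lengths $u$ of its stream. At length $u$, the required deviation has probability at most $e^{-au}$. The expected number of such pulls is therefore at most
$$\sum_k\ \sum_{u\ge\xi p_k\ell/a}e^{-au}\le\Big(1+\frac1a\Big)\sum_kT^{-\xi p_k}=1+\frac1a .$$

**Underestimation of option 1.** Let $D_k$ be the last length at which the running mean of agent $k$'s option-1 stream is at most $\mu_1-\eta\Delta_i$, with $D_k=0$ if there is none. By (1), $(\mathbb ED_k^2)^{1/2}\le C/\Delta_i^2$.

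On $\mathcal A$, option 1 has been pulled at least $fK(t-N)$ times before round $t>N$. By (e),
$$N_1^k(t-1)\ge p_kfK(t-N)/2.$$
Agent $k$ therefore makes at most $2D_k/(p_kfK)$ pulls of the second kind. By the Cauchy–Schwarz inequality and (10), the expected total over all agents is at most
$$\frac{C}{\rho\Delta_i^2}\,o(\log K)=\frac{o(\ell)}{\Delta_i^2}.$$

**Conclusion.** Outside $\mathcal A$ there are at most $KT$ pulls. Hence
$$\mathbb E\sum_kn_i^k(T)\le\Big(\frac{\xi}{(1-\eta)^3}+o(1)\Big)\frac{2\sigma_i^2\ell}{\Delta_i^2}+K+1+KT^{1-(1-3\eta)\xi}.$$
All error terms are uniform in the means, and $K=T^{o(1)}$. Let $\eta\to0$ sufficiently slowly, multiply by $\Delta_i$, and sum over $i$. ∎

### Proof of Theorem 3

Translate the means so that $\mu_2=0$ and $\mu_1=\Delta:=\Delta_2$. The hypothesis gives $\sum_kT^{-\xi_0p_k}\le1$. By (5), for every fixed $\theta>0$,
$$\sum_kT^{-(1+\theta)\xi_0p_k}\le K^{-\theta\xi_0/B}\to0. \tag{11}$$

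Put $z=\sqrt{2\xi_0\ell/K}$, so that $\Delta=o(z)$. Fix $\eta\in(0,1/4)$. Let $\tilde{\mathbb P}$ be the law under which the $K$ initial rewards of option 1 have mean $-(1+3\eta)z$ and everything else is unchanged. Under $\tilde{\mathbb P}$, statement (e) and the following four statements hold with probability tending to one.

1. Every agent has $\hat\mu_1^k(2)\le-2\eta z$. Indeed, given observation indicators satisfying (e), this estimate averages $(1+o(1))p_kK$ rewards. It exceeds $-2\eta z$ with probability at most $T^{-(1+\eta)\xi_0p_k}$, and (11) applies.

2. Call agent $k$ *unusual* if $\hat\mu_1^k(2)>-z/2$, or if its option-2 stream has running mean at most $-z/4$ at some length $u\ge p_kK/2$. At most $K^{1-\alpha}$ agents are unusual, where $\alpha=\min(1/2,\xi_0/(64B))$. Indeed, by (1), the probability that (e) holds and $k$ is unusual is at most $2e^{-p_kKz^2/64}\le2K^{-2\alpha}$. Markov's inequality gives the claim.

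3. No agent $k$ has an option-2 running mean at most $-\eta z$ at any length $u\ge2p_kK/\eta^2$. By (1), the probability for agent $k$ is at most $T^{-2\xi_0p_k}$, and (11) applies.

4. For every agent and every $u\le KT$, the first $u$ option-1 rewards that it sees after round 2 sum to at most $u\Delta+\ell\sqrt u$. This follows from the Gaussian tail bound.

Suppose all these statements hold, and put $J=\lceil8/\eta^2\rceil$. Each agent has at least $K/(2\ell)$ initial samples of option 1. Suppose that at most $JK^{1-\alpha}$ further pulls of option 1 have been made. They increase each agent's count by a factor $1+o(1)$. By statement 4, their contribution to its estimate is at most
$$\frac{2\ell}{K}\Big(JK^{1-\alpha}\Delta+\ell\sqrt{JK^{1-\alpha}}\Big)=o(z).$$
So, for large $T$, every estimate of option 1 is below $-\eta z$, and it is below $-z/4$ for each agent that is not unusual.

By (e), an agent that is not unusual has an option-2 estimate above $-z/4$ from round 2 on. By induction, only unusual agents choose option 1 in rounds $3,\dots,J+2$, so the bound $JK^{1-\alpha}$ is respected.

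By the end of these rounds, option 2 has been pulled at least $JK/2$ times. By (e), every agent $k$ has then seen at least $Jp_kK/4\ge2p_kK/\eta^2$ of its rewards. By statement 3, all estimates of option 2 now stay above $-\eta z$. Option 1 is therefore never chosen again.

Let $\mathcal F$ be the event that nobody chooses option 1 after round $J+2$. We have shown that $\tilde{\mathbb P}(\mathcal F)\to1$. With $h=\Delta+(1+3\eta)z$,
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(h\sqrt K\,G-\frac{Kh^2}2\Big),$$
where $G$ is standard normal under $\tilde{\mathbb P}$. For large $T$ we have $\tilde{\mathbb P}(\mathcal F\cap\{G\ge0\})\ge1/3$, and so
$$\mathbb P(\mathcal F)\ge\tfrac13e^{-Kh^2/2}=T^{-(1+3\eta)^2\xi_0-o(1)}.$$
On $\mathcal F$ the group regret is at least $K(T-J-2)\Delta$. Since $\eta$ is arbitrary, the theorem follows. ∎
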